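# Quadratic optimization on the simplex: constant accuracy from one midpoint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a proof, a few lines long and without lemmas, of Nesterov's theorem that the extreme values of a quadratic form on the standard simplex can be estimated with constant relative accuracy from the entries of its symmetric matrix. For the same estimates, the proof improves the accuracy from $\frac23$ to $\frac12$, which is their best dimension-free constant. We then deduce Nesterov's bounds for the grid of midpoints and for the convex hull of a finite list of points.

## 1 Introduction

Optimization of a quadratic form over the standard simplex is NP-hard, since by a theorem of Motzkin and Straus [1] it includes the maximum clique problem. In [2, Theorem 1] Nesterov showed that four entries of the matrix nevertheless determine both optimal values with relative accuracy $\frac23$. In [2, Theorem 2] he obtained accuracy $\frac12$ for different estimates, the best values over all vertices and edge midpoints, by a separate argument in the space of matrices. Bomze and de Klerk [3] extended the latter result to accuracy $\frac1r$ on the grid with denominator $r$. Shorter analyses of these grids use a random walk [4], Bernstein approximation [5], or an explicit formula for Pólya's bound [6]. Closed-form bounds for the problem are compared in [7].

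Accuracy is understood as in [2]. If $f^*$ and $f_*$ are the largest and the smallest values of the objective on the feasible set, then a number $\psi$ approximates $f^*$ with *relative accuracy* $\mu$ when

$$|f^*-\psi|\le \mu\,(f^*-f_*),$$

and similarly for $f_*$.

Here we show that both theorems of Nesterov follow from the value of the form at the midpoint selected by a largest entry of the matrix. The ingredients are known. The estimates, the bound by the largest entry, and the idea of examining the corresponding edge come from [2, Section 2]. Midpoints appear in [2, Section 3], and the closest later result we know is Sun's [6, Theorem 2]. Our contribution is the short route to the full statement of [2, Theorem 1], together with its sharp constants. We do not treat finer grids.

Section 2 contains the whole proof. In Section 3 we derive the midpoint-grid theorem and compare the argument with the earlier ones. Section 4 covers linear terms and convex hulls of finite sets. No cited result is used in any proof.

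## 2 Estimates on the simplex

Let $Q=(Q^{(i,j)})$ be a real symmetric $n\times n$ matrix. (Symmetry is also assumed, tacitly, in [2].) Write $e$ for the all-ones vector, $e_i$ for the coordinate vectors, and

$$\Delta_n=\{x\in R^n:\ x\ge0,\ \langle e,x\rangle=1\},\qquad e_{i,j}=\tfrac12(e_i+e_j).$$

For $f(x)=\langle Qx,x\rangle$ the problem is to

$$\text{find}\quad f^*=\max_{x\in\Delta_n}f(x),\qquad f_*=\min_{x\in\Delta_n}f(x).$$

Nesterov's estimates $\tau^*$ and $\tau_*$ are defined by

$$q^*=\max_{i,j}Q^{(i,j)},\quad q_*=\min_{i,j}Q^{(i,j)},\quad d^*=\max_iQ^{(i,i)},\quad d_*=\min_iQ^{(i,i)},$$

$$\tau^*=\max\{d^*,\tfrac12(d_*+q^*)\},\qquad \tau_*=\min\{d_*,\tfrac12(d^*+q_*)\}.$$

In particular, $\tau_*\le d_*\le d^*\le\tau^*$.

**Theorem 1** *For every real symmetric matrix $Q$,*

$$\tau_*-(\tau^*-\tau_*)\le q_*\le f_*\le\tau_*\le\tau^*\le f^*\le q^*\le\tau^*+(\tau^*-\tau_*).\tag{1}$$

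*Moreover, $\tau^*$ and $\tau_*$ approximate $f^*$ and $f_*$ with relative accuracy $\frac12$.*

**Proof:**
For $x\in\Delta_n$ the value $f(x)=\sum_{i,j}x^{(i)}x^{(j)}Q^{(i,j)}$ is a weighted mean of the entries of $Q$, so $f^*\le q^*$. The values at the vertices give $f_*\le d_*$ and $d^*\le f^*$. Take indices $k,l$, possibly equal, with $Q^{(k,l)}=q^*$. Then

$$f^*\ \ge\ f(e_{k,l})=\tfrac14\left(Q^{(k,k)}+Q^{(l,l)}+2q^*\right)\ \ge\ \tfrac12(d_*+q^*).\tag{2}$$

Hence

$$\tau^*\le f^*\le q^*\le 2\tau^*-d_*,\tag{3}$$

where the last inequality holds by the definition of $\tau^*$.

Using $d_*\ge\tau_*$ in (3), we get the right half of (1). Using $d_*\ge f_*$ instead, we get $f^*+f_*\le2\tau^*$, so $0\le f^*-\tau^*\le\frac12(f^*-f_*)$. The left half of (1) and the accuracy of $\tau_*$ are the same statements for $-Q$. $\square$

Theorem 1 of [2] is the chain (1) with $2(\tau^*-\tau_*)$ in place of $\tau^*-\tau_*$ at both ends, and with accuracy $\frac23$. It therefore follows in full. The proof also supplies a feasible point: by (2), $f(e_{k,l})\ge\frac12(f_*+f^*)$, so this midpoint alone has relative accuracy $\frac12$.

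Neither constant in Theorem 1 can be lowered uniformly in $n$. To see this, take $Q=ee^T-I$ with $n\ge2$. Then $f(x)=1-\langle x,x\rangle$ on $\Delta_n$, and

$$f_*=\tau_*=0,\qquad \tau^*=\tfrac12,\qquad f^*=1-\tfrac1n,\qquad q^*=1.$$

The last inequality in (1) is an equality, and

$$\frac{f^*-\tau^*}{f^*-f_*}=\frac{n-2}{2(n-1)}\to\frac12\quad\text{as } n\to\infty .$$

## 3 Grid interpretation

Now consider the extreme values over all vertices and edge midpoints:

$$\psi^*=\max_{i,j}f(e_{i,j}),\qquad \psi_*=\min_{i,j}f(e_{i,j}).$$

Since $e_{i,i}=e_i$, we have $\psi_*\le d_*\le d^*\le\psi^*$. Thus the next statement contains [2, Theorem 2].

**Corollary 1** *For every real symmetric matrix $Q$,*

$$\begin{aligned}&\tau^*\le\psi^*\le f^*\le q^*\le2\psi^*-d_*,\\ &\tau_*\ge\psi_*\ge f_*\ge q_*\ge2\psi_*-d^*.\end{aligned}\tag{4}$$

*Moreover, $\psi^*$ and $\psi_*$ approximate $f^*$ and $f_*$ with relative accuracy $\frac12$.*

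**Proof:**
From (2) and $d^*\le\psi^*$ we get $\tau^*\le\psi^*$. Also $\psi^*\le f^*$, because the points $e_{i,j}$ are feasible. So $\psi^*$ is at least as accurate as $\tau^*$, and (3) gives the rest of the first line. For $\psi_*$, pass to $-Q$. $\square$

Let us indicate which steps of the earlier arguments have been removed.

1. *The original proof* [2, Section 2] shifts the matrix to make its diagonal non-negative, distinguishes two cases, evaluates $f$ at its maximizer on an edge, and estimates a harmonic mean. Line (2) replaces all of this. The original then proves $\tau^*-\tau_*\ge\frac13(q^*-q_*)$ by a computation with absolute values and applies a lemma that converts bounds into accuracy. Neither step is needed, because the last inequality in (3) is already contained in the definition of $\tau^*$. That computation is also where the constant was lost.

2. *The averaging proofs* ([2, Section 3], [4], [5, Section 2]) compute the mean of $f$ under a distribution on the whole grid. For midpoints, they rest on the identity
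$$\sum_{i,j}x^{(i)}x^{(j)}f(e_{i,j})=\tfrac12f(x)+\tfrac12\sum_ix^{(i)}Q^{(i,i)},\qquad x\in\Delta_n,$$
obtained from a matrix identity or from second moments. We need no such computation, since the good point is named in advance.

3. *Sun's proof* [6, Lemma 1 and Theorem 2] expands Pólya's polynomial by the multinomial theorem and estimates a minimum over the grid. For $r=2$ it gives the inequality $q_*\ge2\psi_*-d^*$ of (4). In that case its formula amounts to the expansion of $f(e_{i,j})$ for all pairs. We use the expansion directly and for one pair.

The conclusions in items 2 and 3 concern $\psi^*$ and $\psi_*$, and further work is needed to pass from them to (1). Indeed, $\tau^*$ can be strictly cruder than $\psi^*$. For

$$Q=\begin{pmatrix}0&0&0\\0&2&4\\0&4&2\end{pmatrix}$$

we have $\tau^*=2$ and $\psi^*=3$. By treating the cruder estimate first, we obtain both theorems from the single chain (3).

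## 4 Extension to convex hulls

Finally, let $Q$ be symmetric, let $b\in R^n$, and let $\mathcal F=\mathrm{Conv}\,\{x_1,\dots,x_m\}$ for given points $x_i\in R^n$. For $f(x)=\langle Qx,x\rangle+2\langle b,x\rangle$ the problem is to

$$\text{find}\quad f^*=\max_{x\in\mathcal F}f(x),\qquad f_*=\min_{x\in\mathcal F}f(x).\tag{5}$$

As in [2, Section 5], we take the weights of the points as variables. Define the symmetric $m\times m$ matrix $G$ by

$$G^{(i,j)}=\langle Qx_i,x_j\rangle+\langle b,x_i+x_j\rangle .$$

**Theorem 2** *Compute $q^*,q_*,d^*,d_*,\tau^*,\tau_*$ from $G$, and let $\psi^*$ and $\psi_*$ be the largest and the smallest of the values $f(\frac12(x_i+x_j))$, $1\le i,j\le m$. Then (1) and (4) hold for problem (5). The numbers $\tau^*,\psi^*$ approximate $f^*$, and $\tau_*,\psi_*$ approximate $f_*$, with relative accuracy $\frac12$.*

**Proof:**
The map $\lambda\mapsto x=\sum_i\lambda^{(i)}x_i$ takes $\Delta_m$ onto $\mathcal F$ and takes $e_{i,j}$ to $\frac12(x_i+x_j)$. Since the weights sum to one,

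$$\langle G\lambda,\lambda\rangle=\langle Qx,x\rangle+2\langle b,x\rangle=f(x).$$

Now apply Theorem 1 and Corollary 1 to $G$. $\square$

This statement contains Theorems 5 and 6 of [2].
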